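# Signed Hard Clamping and the Vocabulary Cost of Zero-Shot Infilling in Uniform Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard clamping conditions a discrete diffusion model by holding the prompt tokens fixed. It uses the correct conditional score under the absorbing rate, but it is biased under the uniform rate. For a prompt of $k$ tokens from a vocabulary of size $S$, the generic remedies, rejection sampling and kernel inversion, cost about $S^k$ score evaluations. We show that with exact scores the right base is essentially $\log S$. Our Signed Hard Clamping (SHC) sampler subtracts clamps at random decoy tokens from the clamp at the prompt. It is accurate for every full-support data distribution and every prompt. When prompts are drawn from the data, its mean cost is at most $(300\min\{k,\log S\})^k$ times a polynomial. Conversely, for large $S$, $k\ge\log S$ and sufficiently long sequences, every accurate sampler has mean cost at least $(c\log S/(\log\log S)^2)^k$ on some distribution. In this regime the optimal cost is therefore $(\log S)^{(1+o(1))k}$, up to polynomial factors.

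## I. Introduction

Discrete diffusion models generate a sequence by reversing a process that corrupts its tokens independently [1], [2]. Because they have no fixed generation order, they are often used for infilling without further training. The standard method, Conditional SEDD [2], evaluates the unconditional score with the observed coordinates clamped to the prompt.

Huang, Liang, Liang, Shroff and Lai [3] showed that the validity of this method depends on the forward process. Under the absorbing rate, the clamped score equals the conditional score. Under the uniform rate it does not, because the model allows for the possibility that the prompt tokens are noise. They bound the resulting bias. They also recover clean prompt probabilities by inverting the forward kernel, using a sum over the entire state space [3, Proposition XI.1].

The bias can always be removed at some price. Inverting the kernel on the $k$ prompt coordinates alone involves $S^k$ states. Rejection sampling needs $1/q(y)$ unconditional samples for a prompt $y$, and the mean of this number over $y\sim q$ is exactly $S^k$. Both methods pay for the whole vocabulary at every prompt position, which suggests the first question.

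***Question 1:*** *Must a sampler that removes the bias of uniform-rate hard clamping pay a factor polynomial in $S$ for each prompt token?*

We find that it need not. One might then hope for a cost $C^k$ with an absolute constant $C$, which leads to the second question.

***Question 2:*** *How does the optimal cost per prompt token depend on the vocabulary size?*

The answer is $(\log S)^{1+o(1)}$.

### A. Our Contributions

**Signed Hard Clamping.** The difference of two clamps cancels the possibility that the clamped token is noise. From such differences we build a random upper estimate of the unknown conditional marginal, with small total mass. A particle system guided by this estimate is accurate for every prompt, with no compatibility or mixing assumption (Theorem III.2). Its mean cost has base $O(\min\{k,\log S\})$ in place of $S$ (Corollary III.3).

**A Nearly Matching Lower Bound.** We prove that base $\log S/(\log\log S)^2$ is necessary (Theorem IV.1 and Corollary IV.2). The bound is unconditional and holds for all adaptive samplers, with exact scores at arbitrary times and states. In particular, no mean cost of the form $C^k$ times a polynomial is possible.

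### B. Related Works

**Zero-Shot Discrete Diffusion.** The closest work is [3], which quantifies the error of clamping. We study the number of score evaluations needed to eliminate that error. We know of no earlier distribution-free bound for the uniform rate whose base is subpolynomial in $S$.

**Complexity of Posterior Sampling.** For Gaussian diffusion with approximate scores, Gupta et al. [4] showed that rejection sampling is nearly optimal if exponentially hard one-way functions exist. Bruna and Han [5] and Moitra, Risteski and Rohatgi [6] study quadratic tilts of Gaussian diffusion models with an exact oracle. We adopt their exact-access convention.

**Query Lower Bounds.** Xun and Price [7] and Chen and Wang [8] use random codebooks and suitably chosen approximate oracles to prove lower bounds for unconditional sampling. Our hard distributions also contain random codewords. Since our oracle is exact, the distribution itself has to conceal them. For this we use volumetric spanners [9], [10], sample compression [11], and the standard analysis of adaptive Gaussian measurements, as in [12].

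**Particle Methods.** Twisted particle filters give asymptotically exact conditional diffusion samplers [13]. Finite-sample guarantees are known when a good approximate value function is supplied [14], [15]. Our particle analysis is a short variant of such arguments, and it uses threshold resampling as in [16]. The new ingredient is a value function computed from unconditional scores that is provably good for every distribution.

## II. Problem Setup

Throughout, $\log$ has base 2, and $\mathrm{poly}(\cdot)$ denotes a universal polynomial.

### A. Uniform-Rate Discrete Diffusion

Let $q$ be a distribution with full support on $[S]^d$, where $S\ge2$. Starting from $X_0\sim q$, each token evolves independently with kernel
$$
P_t(a,b)=\rho\,\mathbf 1\{a=b\}+\frac{1-\rho}{S},\qquad \rho=e^{-t}.
$$
Let $q_t$ be the law of $X_t$. Two states are *neighbors* if they differ in exactly one coordinate. A *score evaluation* at $(t,z)$, with $t>0$, returns $q_t(z')/q_t(z)$ for all neighbors $z'$ of $z$. Scores and arithmetic are exact, and only score evaluations are counted.

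### B. Zero-Shot Conditional Sampling and Its Cost

The observed coordinates are $\bar\Omega=[k]$. The set $\Omega$ contains the other $n=d-k\ge1$ coordinates. For a prompt $y\in[S]^k$ and $I\subseteq[k]$, let $q(y_I)$ be the probability that $X_0$ agrees with $y$ on $I$. The target is the law $q(\cdot\mid y)$ of $X_0^\Omega$ given $X_0^{\bar\Omega}=y$. Its noised marginals are proportional to
$$
h_t(w)=\Pr\big(X_0^{\bar\Omega}=y,\ X_t^\Omega=w\big).
$$
Hard clamping uses $q_t(y,w)$ in place of $h_t(w)$.

**Definition 1.** A sampler receives $y$ and accesses $q$ only through score evaluations. It is *$\varepsilon$-accurate* if, for every $q$ and every $y$, its output law is within total variation distance $\varepsilon$ of $q(\cdot\mid y)$. Let $N(q,y)$ be its expected number of evaluations. The *optimal mean cost* is
$$
N^\star=\inf_{\varepsilon\text{-accurate samplers}}\ \sup_q\ \sum_y q(y)\,N(q,y).
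$$

As with rejection sampling, accuracy is required for every prompt, and only the cost is averaged.

### C. From Scores to Probabilities

A *probe* at $z$ returns the functions $t\mapsto q_t(z')$, $t\ge0$, for $z'=z$ and for all neighbors $z'$ of $z$.

**Lemma II.1.** *A probe can be implemented with $2d$ score evaluations.*

The proof is in Appendix V-A.

## III. Signed Hard Clamping under Fixed Observations

### A. The Signed Clamp

Fix $t$ and $w\in[S]^n$. For functions $f_1,\dots,f_k$ on $[S]$, define the multilinear form
$$
\langle f_1,\dots,f_k\rangle=\mathbb E\Big[\mathbf 1\{X_t^\Omega=w\}\prod_{j=1}^k f_j(X_0^j)\Big].
$$
For a token $a$, let $e_a=S\,\mathbf 1_{\{a\}}$ and $\ell_a=1-\rho+\rho e_a$. We want to know $\langle e_{y_1},\dots,e_{y_k}\rangle=S^kh_t(w)$. Clamping the prompt coordinates to $u$ gives instead
$$
\langle \ell_{u_1},\dots,\ell_{u_k}\rangle=S^kq_t(u,w).\tag{1}
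$$
The two families of functions are related by
$$
e_a-e_b=\frac{\ell_a-\ell_b}{\rho},\qquad 
e_b=\frac1\rho\Big(\ell_b-\frac{1-\rho}{S}\sum_{a\in[S]}\ell_a\Big).\tag{2}
$$
Thus a clean indicator costs $S$ clamps at one position, whereas a difference of clean indicators costs only two.

We use differences against a uniformly random *decoy* $b\in[S]^k$, and allow clean indicators at no more than $m$ positions at a time. Below, "$e_y$ on $I$" means that $f_j=e_{y_j}$ for each $j\in I$, and similarly for the other functions.

**Definition 2 (Signed Clamp).** Fix $m\in\{0,\dots,k\}$ and let $R=16k/(m+1)$. For $V\subseteq[k]$, set
$$
H_V=\sum_{J\subseteq V,\ |J|\le m}\big\langle e_b\text{ on }J;\ \ e_y-e_b\text{ on }V\setminus J;\ \ \ell_b\text{ on }[k]\setminus V\big\rangle .
$$
The signed clamp is
$$
F_t(w)=\begin{cases}\rho^{-k}q_t(y,w), & \rho>1/R,\\[3pt] 2S^{-k}\sum_{V\subseteq[k]}(2R)^{k-|V|}\,|H_V|, & \rho\le 1/R.\end{cases}
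$$

Its quality is governed by
$$
\kappa_m(y)=\sum_{I\subseteq[k]}\Big(\frac{3R}{S}\Big)^{k-|I|}\frac{q(y_I)}{q(y)}.
$$
Let $Q_0=2^k$, and let $Q_m=3^kS^m$ for $m\ge1$.

**Proposition III.1.** *For every $q$, $y$ and $t\ge0$:*

*(a) $\Pr_b\big(F_t(w)\ge h_t(w)\big)\ge1/2$ for every $w$.*

*(b) $\sum_w\mathbb E_bF_t(w)\le 2q(y)\kappa_m(y)$.*

*(c) Given $b$ and $w$, at most $Q_m$ probes determine $F_t$ at $w$ and at all its neighbors.*

The sum defining $H_V$ is a Bonferroni truncation of inclusion–exclusion at order $m$. It removes the contribution of the decoys provided that each token of $y_V$ is about $R\asymp k/m$ times likelier than a random token. Tokens that fail this test carry little information, and ignoring them costs a factor $O(R)$ each. The informative set $V$ is unknown and depends on $(t,w)$, so we sum over all choices. The proof is in Appendix I.

### B. The SHC Sampler

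For $\varepsilon\in(0,1)$, set
$$
\alpha=\frac{\varepsilon}{32},\quad t_0=\ln\frac{2n}{\alpha},\quad L=\Big\lceil \frac{n^2t_0^2}{\alpha}\Big\rceil,\quad t_i=t_0\Big(1-\frac iL\Big),\quad \nu=\Big\lceil\log\frac{2L}{\alpha}\Big\rceil .
$$
Let $K(w',w)=P_{t_0/L}^{\otimes n}(w',w)$ if $w'$ and $w$ are equal or neighbors, and let $K(w',w)=0$ otherwise. The sampler maintains a sparse weight function on $[S]^n$, whose support is the set of particles.

---

**Algorithm 1: Signed Hard Clamping (SHC)**

*Trial$(a)$, where $a$ is a guess for $q(y)$:*

1. Set $\tau=a\alpha^3/L^2$. Draw $w_0$ uniformly from $[S]^n$ and set $\omega_0=S^n\mathbf 1_{\{w_0\}}$.
2. For $i=1,\dots,L$:
   - Expand the particles: $\tilde\omega_i(w')=\sum_wK(w',w)\,\omega_{i-1}(w)$.
   - Draw $\nu$ fresh decoys, and let $\bar F_i$ be the maximum of their signed clamps at time $t_i$.
   - For each $w$ with $\tilde\omega_i(w)>0$, let $p=\min\{1,\tilde\omega_i(w)\bar F_i(w)/\tau\}$. Independently with probability $p$, set $\omega_i(w)=\tilde\omega_i(w)/p$. All other weights are zero.
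3. Return $\omega_L$ and $Z=\sum_w\omega_L(w)\,q(y,w)$.

*Main routine:*

1. Run Trial$(2^{-r})$ for $r=1,2,\dots$ until a trial returns $Z\ge2^{-r}$.
2. Run one more independent trial with the same $r$.
3. Output $w$ with probability proportional to $\omega_L(w)q(y,w)$ in that trial. If no particle survives, output any state.

---

The values $q(y,w)$ needed at the end are available because $F_0(w)=q(y,w)$.

### C. Guarantee for SHC

**Theorem III.2.** *For every $m\in\{0,\dots,k\}$, SHC is $\varepsilon$-accurate, and for every $q$ and $y$,*
$$
N(q,y)\le Q_m\Big(\kappa_m(y)+\log\frac1{q(y)}\Big)\,\mathrm{poly}(d/\varepsilon).
$$

The sampler needs no knowledge of $q(y)$ or $\kappa_m(y)$. The proof is in Appendix II. Taking $m=\lfloor k/\log S\rfloor$ keeps $Q_m$ below $6^k$ and makes $R=O(\log S)$, which answers Question 1.

**Corollary III.3.** *For all $k,n\ge1$, $S\ge2$ and $\varepsilon\in(0,1)$,*
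$$
N^\star\le\big(300\min\{k,\log S\}\big)^k\,\mathrm{poly}\Big(\frac{d\log S}{\varepsilon}\Big).
$$

The base drops to 2 when each prompt token is much likelier than a random token.

**Corollary III.4.** *Suppose that $q(y_j\mid y_I)\ge\gamma$ for all $I\subseteq[k]$ and $j\in[k]\setminus I$, where $\gamma\ge48k^2/S$. Then SHC with $m=0$ has $N(q,y)\le2^k\,\mathrm{poly}(d\log S/\varepsilon)$.*

This per-token condition is weaker than the compatibility assumption of [3, Assumption IV.2] with the same $\gamma$. It allows $q(y)$ to be as small as $\gamma^k$.

### D. Extension to Set Constraints

Consider the constraint $C=\{X_0^j\in A_j\text{ for all }j\in[k]\}$ studied in [3], with nonempty sets $A_j$. Let $C_I$ impose it only for $j\in I$, and let $|A|=\prod_j|A_j|$.

**Corollary III.5.** *Theorem III.2 holds for the target $q(\cdot\mid C)$, with $q(y)$, $Q_m$ and $\kappa_m(y)$ replaced by*
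$$
q(C),\qquad |A|\,Q_m,\qquad \sum_{I\subseteq[k]}\frac{q(C_I)}{q(C)}\prod_{j\in[k]\setminus I}\frac{3R|A_j|}{S}.
$$

The three corollaries are proved in Appendix III.

## IV. Lower Bound for General Zero-Shot Samplers

The logarithm in Corollary III.3 arises from balancing two costs within one algorithm. We now show that it is intrinsic to the problem.

**Theorem IV.1.** *There is an absolute constant $S_0$ such that the following holds. Let $S\ge S_0$, $k\ge\log S$ and $n\ge kS^{1/5}$, and put*
$$
B=\Big\lfloor\frac{\log S}{(\log\log S)^2}\Big\rfloor .
$$
*For every sampler that makes at most $(B/2^{21})^k$ score evaluations, there is a full-support $q$ on which the sampler has total variation error at least $1/2$ for a set of prompts of $q$-probability at least $4^{-k}/8$.*

The construction divides the prompt into blocks of $B$ tokens. In each block, a planted distribution makes certain prompts $(\Omega(B))^B$ times likelier than uniform. Its remaining mass lies on thin random sets, arranged so that this excess cancels in the scores up to a small remainder. The cancellation fails only at states that satisfy a coincidence of probability at most $S^{-1/2}$. A sampler within the budget therefore defeats only about $k\log B/\log S$ of the $k/B$ blocks at any one query. Random fluctuations in the rest of the distribution conceal what it learns from those blocks. The proof is in Appendix IV.

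**Corollary IV.2.** *Under the conditions of Theorem IV.1 and for $\varepsilon\le1/4$, there is an absolute constant $c>0$ such that*
$$
\Big(\frac{c\log S}{(\log\log S)^2}\Big)^k\le N^\star\le(300\log S)^k\,\mathrm{poly}(d/\varepsilon).
$$
*In particular, if $d/\varepsilon\le2^{O(k)}$, then $N^\star=(\log S)^{(1+o(1))k}$ as $S\to\infty$.*

This answers Question 2. Taking $S=2^k$ shows that the bound $k^{(1+o(1))k}$ contained in Corollary III.3 is also the best possible bound in terms of $k$ alone.

## V. Conclusion

With exact scores, removing the bias of uniform-rate hard clamping costs a factor of about $\log S$ per prompt token on average, and essentially no less.

The results concern query complexity. SHC is still exponential in $k$, its signed sums can amplify score errors, and we make no claim for learned scores. The constants are not optimized, and $S_0$ is far larger than practical vocabularies.

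Two questions remain open. One is to close the $(\log\log S)^2$ gap in the base. The other is whether cost $C^k$ becomes possible when the sampler may fail on a constant fraction of prompts. Theorem IV.1 does not exclude this, because it guarantees only an exponentially small probability for the hard prompts.

# Appendix

## Appendix I. Proof of Proposition III.1

Let $g(I)=\langle e_y\text{ on }I;\ 1\text{ elsewhere}\rangle$, which is positive. Then
$$
g([k])=S^kh_t(w),\qquad \sum_wg(I)=S^{|I|}q(y_I).\tag{3}
$$

**The case $\rho>1/R$.** Expanding (1) gives
$$
F_t(w)=S^{-k}\sum_I\Big(\frac{1-\rho}{\rho}\Big)^{k-|I|}g(I).
$$
The term $I=[k]$ proves (a). Summing over $w$ and using (3) proves (b). One probe at $(y,w)$ suffices for (c).

**The case $\rho\le1/R$.** Note that $R\ge8$. For $T\subseteq V$, put
$$
f_V(T)=\langle e_y\text{ on }V\setminus T;\ \ e_b\text{ on }T;\ \ \ell_b\text{ on }[k]\setminus V\rangle\ge0 .
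$$
The decoy tokens are independent, $\mathbb E\,e_{b_j}=\mathbb E\,\ell_{b_j}=1$, and $\ell_{b_j}\ge1-\rho$. Hence
$$
\mathbb E_bf_V(T)=g(V\setminus T),\qquad f_V(\emptyset)\ge(1-\rho)^{k-|V|}g(V).\tag{4}
$$
Expanding the differences in $H_V$ gives
$$
H_V=\sum_{T\subseteq V}c_{|T|}f_V(T),\qquad c_i=\sum_{j\le m}(-1)^{i-j}\binom ij .
$$
Here $c_0=1$. For $i\ge1$ we have $|c_i|=\binom{i-1}{m}\le\binom{i}{m+1}\le2^i$.

*Part (a).* Choose $V$ to maximize $g(V)R^{-|V|}$. This choice does not depend on $b$, and it gives
$$
g(V\setminus T)\le R^{-|T|}g(V),\qquad R^{k-|V|}g(V)\ge g([k]).
$$
Using (4) and $k/R=(m+1)/16$, we obtain
$$
\begin{aligned}
\frac{\mathbb E_b|H_V-f_V(\emptyset)|}{g(V)}
&\le\sum_i\binom ki\binom i{m+1}R^{-i}
\le\binom k{m+1}R^{-(m+1)}\Big(1+\frac1R\Big)^k\\
&\le\Big(\frac{e^{17/16}}{16}\Big)^{m+1}
\le\frac14(1-\rho)^k .
\end{aligned}
$$
The last step uses $(1-\rho)^k\ge e^{-2k/R}=e^{-(m+1)/8}$ and $e^{19/16}<4$.

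By Markov's inequality and (4), with probability at least $1/2$,
$$
H_V\ge\tfrac12(1-\rho)^{k-|V|}g(V)\ge\tfrac12\,2^{-(k-|V|)}g(V).
$$
On this event, $F_t(w)\ge S^{-k}R^{k-|V|}g(V)\ge h_t(w)$.

*Part (b).* By (4) and $|c_i|\le2^i$,
$$
\mathbb E_bF_t(w)\le2S^{-k}\sum_V\sum_{T\subseteq V}(2R)^{k-|V|}2^{|T|}g(V\setminus T)
=2S^{-k}\sum_I(2R+2)^{k-|I|}g(I).
$$
Sum over $w$, and use (3) and $2R+2\le3R$.

*Part (c).* By (1) and (2), each $H_V$ is a known linear combination of values $q_t(u,w)$ in which $u_j\in\{y_j,b_j\}$ for all but at most $m$ indices $j$. The number of such $u$ is at most $\sum_{j\le m}\binom kjS^j2^{k-j}\le Q_m$. A probe at $(u,w)$ also returns $q_t(u,w')$ for every neighbor $w'$ of $w$. ∎

## Appendix II. Proof of Theorem III.2

Write $\pi=q(y)$. For $E\subseteq[S]^n$, let
$$
h_i^E(w)=\Pr\big(X_0^{\bar\Omega}=y,\ X_0^\Omega\in E,\ X_{t_i}^\Omega=w\big)\le h_{t_i}(w).
$$
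Its total mass is $\pi^E=\pi\,q(E\mid y)$. By the Markov property,
$$
h^E_{i-1}(w)=\sum_{w'}h_i^E(w')\,P_{t_0/L}^{\otimes n}(w',w).\tag{5}
$$

**Step 1: Error of one trial.** Define $Z_i^E=\sum_w\omega_i(w)h_i^E(w)$, and define $\tilde Z_i^E$ in the same way from $\tilde\omega_i$. We claim that
$$
\mathbb E|Z_L^E-\pi^E|\le4\alpha\pi\qquad\text{whenever }a\le\pi/\alpha.\tag{6}
$$

We have $\mathbb E\omega_0(w)=1$. The rows of $K$ sum to at most one, and resampling does not increase conditional means. By induction, for every $a$,
$$
\mathbb E\tilde\omega_i(w)\le1,\qquad\mathbb E\omega_i(w)\le1.\tag{7}
$$

*Initialization.* The variable $Z_0^E$ has mean $\pi^E$ and is always at least $(1-e^{-t_0})^n\pi^E$. Therefore
$$
\mathbb E|Z_0^E-\pi^E|=2\,\mathbb E(\pi^E-Z_0^E)_+\le2ne^{-t_0}\pi=\alpha\pi .
$$

*Expansion.* By (5),
$$
Z^E_{i-1}-\tilde Z^E_i=\sum_{w,w'}\omega_{i-1}(w)\,h_i^E(w')\,\big(P^{\otimes n}_{t_0/L}-K\big)(w',w)\ge0.
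$$
Two or more coordinates change in one step with probability at most $(nt_0/L)^2\le\alpha/L$. By (7), the expectation of this difference is at most $\alpha\pi/L$.

*Resampling.* Call $w$ *covered* if $\bar F_i(w)\ge h_{t_i}(w)$. By Proposition III.1(a), each $w$ is uncovered with probability at most $2^{-\nu}\le\alpha/(2L)$, independently of $\tilde\omega_i$. Given $\tilde\omega_i$ and $\bar F_i$, the mean of $|\omega_i(w)-\tilde\omega_i(w)|$ is at most $2\tilde\omega_i(w)$. So the uncovered states contribute at most $\alpha\pi/L$ to $\mathbb E|Z_i^E-\tilde Z_i^E|$.

The contributions of the covered states are conditionally independent and centered. Such a contribution vanishes if $p=1$. Otherwise its variance is at most
$$
\frac{\tilde\omega_i(w)^2h_{t_i}(w)^2}{p}\le\tau\,\tilde\omega_i(w)\,h_{t_i}(w).
$$
By (7) and Cauchy–Schwarz, the covered states contribute at most $\sqrt{\tau\pi}$, which is at most $\alpha\pi/L$ when $a\le\pi/\alpha$. Summing over the $L$ steps proves (6).

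**Step 2: Accuracy.** By (7), every trial has $\mathbb EZ\le\pi$. By Markov's inequality, the main routine stops at a guess larger than $\pi/\alpha$ with probability at most
$$
\sum_{r:\ 2^{-r}>\pi/\alpha}2^r\pi\le2\alpha .
$$
Otherwise (6) applies to the final, independent trial.

Let $\hat p(E)$ be the conditional probability, given that trial, that the output lies in $E$. Then $Z_L^E=\hat p(E)Z$, including when $Z=0$. Consequently
$$
\pi\,|\hat p(E)-q(E\mid y)|\le|Z-\pi|+|Z_L^E-\pi^E|.
$$
Apply (6) to $E$ and to $[S]^n$. The total variation error is at most $8\alpha+2\alpha\le\varepsilon$.

**Step 3: Cost.** By (7) and Proposition III.1(b), for $i\ge1$,
$$
\mathbb E|\operatorname{supp}\omega_i|\le\frac1\tau\sum_w\mathbb E\bar F_i(w)\le\frac{2\nu\pi\kappa_m(y)}{\tau}.
$$
Each particle requires at most $\nu Q_m$ probes. By Lemma II.1, Trial$(a)$ therefore has expected cost at most
$$
2d\nu Q_m\Big(1+\frac{2\nu L^3\kappa_m(y)}{\alpha^3}\cdot\frac\pi a\Big).\tag{8}
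$$

Let $r_*$ be the first $r$ with $2^{-r}\le\pi/2$, so that $2^{r_*}\le4/\pi$. For $r\ge r_*$, (6) gives $\Pr(Z<2^{-r})\le8\alpha\le1/4$. Hence trial $r_*+j$ is reached with probability at most $4^{-j}$, and
$$
\sum_r\Pr(\text{trial $r$ is reached})\le r_*+1,\qquad\sum_r2^r\Pr(\text{trial $r$ is reached})\le\frac{12}{\pi}.
$$
Trials use independent randomness, and the final trial at most doubles the resulting bound. Substituting into (8) and using $\kappa_m(y)\ge1$ completes the proof. ∎

## Appendix III. Proofs of the Corollaries

**Corollary III.3.** Since $\sum_{y\in[S]^k}q(y_I)=S^{k-|I|}$,
$$
\sum_yq(y)\kappa_m(y)=\sum_I(3R)^{k-|I|}=(1+3R)^k .
$$
Also, $\sum_yq(y)\log(1/q(y))\le k\log S$. For $m=\lfloor k/\log S\rfloor$, we have $Q_m\le6^k$ and $R\le16\min\{k,\log S\}$. Apply Theorem III.2. ∎

**Corollary III.4.** The chain rule gives $q(y_I)/q(y)\le\gamma^{-(k-|I|)}$. Thus $\kappa_0(y)\le(1+48k/(S\gamma))^k\le e$ and $\log(1/q(y))\le k\log S$. Apply Theorem III.2. ∎

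**Corollary III.5.** In Definition 2, replace $e_{y_j}$ and $\ell_{y_j}$ by the averages of $e_a$ and $\ell_a$ over $a\in A_j$, reading the case $\rho>1/R$ through (1). Then multiply $F_t$ by $|A|$. With $h_t(w)=\Pr(C,\ X_t^\Omega=w)$, equation (3) becomes
$$
g([k])=\frac{S^kh_t(w)}{|A|},\qquad\sum_wg(I)=q(C_I)\prod_{j\in I}\frac S{|A_j|}.
$$
Each $H_V$ is an average of $|A|$ fixed-prompt versions, so $|A|Q_m$ probes suffice. The remaining steps of Appendices I and II apply with $C$ in place of the event $\{X_0^{\bar\Omega}=y\}$. ∎

**Corollary IV.2.** Truncate an $\varepsilon$-accurate sampler so that it makes at most $(B/2^{21})^k$ evaluations, and apply Theorem IV.1. On each prompt where the truncated sampler has error at least $1/2$, truncation must occur with probability at least $1/4$. The mean cost is therefore at least $(B/2^{21})^k\,4^{-k}/32$. The upper bound follows from Corollary III.3 and $\log S\le k\le d$. ∎

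## Appendix IV. Proof of Theorem IV.1

Notation introduced here is local to this appendix. We take $S$ sufficiently large, and $o(1)$ refers to $S\to\infty$, uniformly in $k\ge\log S$. Identify $[S]$ with $\mathbb Z_S$, and set
$$
N=\big\lfloor(B/2^{21})^k\big\rfloor,\qquad G=\lfloor k/B\rfloor,\qquad n_0=4B^{B+1},\qquad m=\Big\lceil\frac{4k\log B}{\log S}\Big\rceil .
$$
Since $B\log^2B\le\log S\le k$, we have
$$
n_0\le S^{1/5},\qquad B^B\le2^k,\qquad B^{Bm}\le32^k,\qquad S^{-m/2}\le B^{-2k}.\tag{9}
$$

### A. Transforms and Blocks

For a signed measure $\mu$ on sequences, define its *transform* at $z$ to be the following polynomial in $\xi$:
$$
\hat\mu(z)=\sum_x\mu(x)\prod_i\big(1+\xi S\,\mathbf 1\{x_i=z_i\}\big)=\sum_I(\xi S)^{|I|}\mu(x_I=z_I).\tag{10}
$$
The last sum is over all sets of coordinates. The transform is linear in $\mu$ and multiplicative over product measures.

At $\xi=\rho/(1-\rho)$ we have $q_t(z)=((1-\rho)/S)^d\,\hat q(z)$. So if $q$ is proportional to $\mu$, its scores are ratios of transforms of $\mu$. We strengthen the oracle so that a query at $z$ returns the polynomials $\hat\mu(z')$ for $z'=z$ and all its neighbors. This oracle makes sense for signed $\mu$ as well. We extend the sampler arbitrarily to answers that do not come from a positive measure, and we may assume that it makes exactly $N$ queries.

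Choose $G$ disjoint blocks, each with $B$ prompt coordinates and $n_0$ free coordinates. Every measure below is multiplied by the uniform law on the coordinates outside the blocks. This multiplies all transforms by a known power of $1+\xi$, and the unused prompt tokens act as additional coins for the sampler. We omit these coordinates from the notation.

The blocks contain $d'=G(B+n_0)\le2^k$ coordinates, and $S\le2^k$. Put $D=16^kN$. Then $N$ queries return at most $Nd'S(d'+1)\le D$ real coefficients, and there are at most $S^{d'N}\le e^D$ possible lists of $N$ queries.

### B. One Block

Let $S_1=\lceil S/B\rceil$ and $r=S/S_1\in[B/2,B]$. A block has the following random parameters.

- Independent uniform vectors $\theta,v\in\mathbb Z_S^B$ and $s\in\mathbb Z_S^{n_0}$. Let $C_j=\theta_j+\{0,\dots,S_1-1\}$.
- Given these, independent uniform bijections $o_j:[S-S_1]\to\mathbb Z_S\setminus C_j$ for $j\in[B]$.

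For $I,T\subseteq[B]$, define three laws:

- $U_I$ is the uniform law on $\prod_{j\in I}C_j$.
- $L_T$ is the law of $(o_j(i))_{j\in T}$ for a single uniform $i\in[S-S_1]$.
- $\Lambda$ is the law of $s+(i,\dots,i)$ for a uniform $i\in\mathbb Z_S$.

Define weights by $\beta_0=1$ and
$$
\beta_{i+1}=\frac{r-1+i}{B-i}\,\beta_i\qquad(0\le i<B).
$$
Their total over all subsets of $[B]$ is
$$
W=\sum_{i=0}^B\binom Bi\beta_i=\sum_{i=0}^B\frac{(r-1)r\cdots(r-2+i)}{i!}\le\binom{2B-1}{B}\le4^B .
$$
The planted block distribution is
$$
\Pi=\frac1W\sum_{T\subseteq[B]}\beta_{|T|}\;U_{T^c}\otimes L_T\otimes\delta_s .
$$
Write $\Pi=\Pi^0+\Pi^1+\Pi^2$, where
$$
\Pi^0=\delta_v\otimes\delta_s,\qquad
\Pi^1=\frac{r}{(r-1)n_0W}\sum_T|T|\beta_{|T|}\;U_{T^c}\otimes\delta_{v_T}\otimes(\Lambda-\delta_s),
$$
and $\Pi^2$ is the remainder. Then
$$
\|\Pi^0\|_1=1,\qquad\|\Pi^1\|_1\le\frac{4B}{n_0}=B^{-B},\qquad\|\Pi^2\|_1\le3.\tag{11}
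$$
Note that $\Pi^0$ does not involve $\theta$ or the bijections.

**Lemma A.1.** *For every fixed state $z$ of the block and every $\theta$,*
$$
\Pr\big(\hat\Pi^2(z)\not\equiv0\ \big|\ \theta\big)\le S^{-1/2}.
$$

*Proof.* Consider the following conditions.

1. $z_j\ne v_j$ at every prompt coordinate $j$.
2. There are no $j\ne j'$ and $i$ such that $z_j=o_j(i)$ and $z_{j'}=o_{j'}(i)$.
3. The differences $z_l-s_l$ at the free coordinates are nonzero and pairwise distinct.

Given $\theta$, they all hold except with probability at most $(B+B^2+n_0^2)/S\le S^{-1/2}$. Assume that they hold.

By (10), the transforms of $\delta_{v_T}$ and $\delta_s$ equal $1$, and that of $\Lambda$ equals $1+n_0\xi$. The transform of $U_I$ is $\prod_{j\in I}\chi_j$, where $\chi_j=1+\xi r\mathbf 1\{z_j\in C_j\}$. By condition 2, only sets of size at most one contribute to the transform of $L_T$. It therefore equals
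$$
1+\frac{\xi r}{r-1}\,\#\{j\in T:z_j\notin C_j\}=\frac{r-1+|T|-\sum_{j\in T}\chi_j+\xi r|T|}{r-1}.
$$

The weights were chosen to give the polynomial identity
$$
\sum_T\beta_{|T|}\Big(r-1+|T|-\sum_{j\in T}\chi_j\Big)\prod_{j\notin T}\chi_j=(r-1)W .\tag{12}
$$
To verify it, take a nonempty $I$ and put $i=B-|I|$. The coefficient of $\prod_{j\in I}\chi_j$ on the left is $(r-1+i)\beta_i-(B-i)\beta_{i+1}=0$. So the left side is constant, and setting every $\chi_j=1$ gives its value.

By (12),
$$
\hat\Pi(z)=1+\frac{\xi r}{(r-1)W}\sum_T|T|\beta_{|T|}\prod_{j\notin T}\chi_j=\hat\Pi^0(z)+\hat\Pi^1(z).\qquad∎
$$

### C. The Hard Distribution

A *planted component* is a product $\Gamma=\bigotimes_{g=1}^G\Pi_g$ of independent block distributions. Its *completion* is the concatenation of the vectors $s$. Its *box* is the product of all the sets $C_j$. The terms with $T=\emptyset$ place mass $W^{-G}$ uniformly on the box, with the free coordinates equal to the completion.

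Expand
$$
\Gamma=\sum_{\sigma\in\{0,1,2\}^G}\Gamma_\sigma,\qquad\Gamma_\sigma=\bigotimes_g\Pi_g^{\sigma_g}.
$$
Call $\sigma$ *active* if at most $m$ of its entries equal 2. Put
$$
a_\sigma=B^{B\cdot\#\{g:\,\sigma_g=1\}},\qquad\varphi_\sigma=3^{-G}a_\sigma\Gamma_\sigma .
$$
By (11), $\|\varphi_\sigma\|_1\le1$. Let $\nu_\sigma$ be the law of the random signed measure $\varphi_\sigma$.

Set
$$
J_\sigma=2^{12k}Na_\sigma,\qquad M=\big\lfloor2^{-k}(r^B/W)^G\big\rfloor .
$$
By (9), $(r^B/W)^G\ge(B/8)^{GB}\ge(B/16)^k$. Hence $M\ge(B/64)^k$.

Draw the following objects independently:

- planted components $\Gamma^{(1)},\dots,\Gamma^{(M)}$;
- for each active $\sigma$ and each $j\le J_\sigma$, a measure $\varphi_{\sigma,j}\sim\nu_\sigma$ and a standard Gaussian $\zeta_{\sigma,j}$.

Define
$$
\mu=\mathrm{Unif}+\sum_{\sigma\text{ active}}\frac{3^{-G}}{J_\sigma}\sum_{j\le J_\sigma}\Big(|\varphi_{\sigma,j}|+2^{-k}\zeta_{\sigma,j}\,\varphi_{\sigma,j}\Big)+\frac1M\sum_{l=1}^M\Gamma^{(l)}.\tag{13}
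$$
Let $\mathcal P$ be the event that $|\zeta_{\sigma,j}|\le2^k$ for all $\sigma$ and $j$. There are $e^{O(k\log k)}$ Gaussians, so $\Pr(\mathcal P)=1-o(1)$. On $\mathcal P$, the measure $\mu$ is strictly positive and has mass at most 4, and we let $q=\mu/\|\mu\|_1$.

Draw the prompt $y$ uniformly from the box of $\Gamma^{(1)}$. Let $s^*$ be the completion of $\Gamma^{(1)}$, and put $\mu^\circ=\mu-\Gamma^{(1)}/M$. Since $\theta$ is uniform, this experiment has two properties.

- The prompt $y$ is uniform and independent of all the randomness in $\mu^\circ$.
- Given $y$, the blocks of $\Gamma^{(1)}$ remain independent. In each block, $\theta$ has density at most $r^B\le B^B$ with respect to its original law. The law of the other parameters given $\theta$ is unchanged.

**The target concentrates on $s^*$.** The term $\Gamma^{(1)}/M$ gives the state $(y,s^*)$ mass at least $W^{-G}(r/S)^{GB}/M\ge2^kS^{-GB}$, and it charges no other completion. Because $y$ is uniform and independent of $\mu^\circ$ and $\mathcal P$,
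$$
\mathbb E\big[\mathbf 1_{\mathcal P}\,\mu^\circ(\text{prompt}=y)\big]\le4S^{-GB}.
$$
Markov's inequality now gives
$$
\Pr\big(\mathcal P\text{ and }q(s^*\mid y)\ge3/4\big)=1-o(1).\tag{14}
$$

### D. The Sampler Does Not Find $s^*$

We use two lemmas, proved in Appendix V. The first says that a new random vector is usually a short linear combination of earlier samples.

**Lemma A.2.** *Let $x_1,\dots,x_J$ be independent samples from a finitely supported law $\nu$ on $\mathbb R^D$, with $J>2D$. Let $\mathcal E=\{\sum_jc_jx_j:\|c\|_2\le1\}$. For $0<\eta<1$,*
$$
\Pr\big(\nu(\mathcal E^c)>\eta\big)\le J^{2D}e^{-\eta(J-2D)} .
$$

The second says that a signal is undetectable if a short shift of Gaussian noise reproduces it on the queries made.

**Lemma A.3.** *Let $\zeta$ be a standard Gaussian vector, and fix matrices $A_z$ and vectors $b_z,u_z$ for each possible query $z$. A deterministic algorithm makes adaptive queries $z_1,\dots,z_N$. The answer to $z$ is $A_z\zeta+b_z$ under $\Pr_0$, and $A_z\zeta+b_z+u_z$ under $\Pr_1$. Let $\mathcal F$ be the event that some $c$ with $\|c\|_2\le\delta$ satisfies $A_{z_i}c=u_{z_i}$ for all $i$. Then every event $E$ determined by the transcript satisfies*
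$$
\Pr\nolimits_1(E)\le\Pr\nolimits_0(E)+\Pr\nolimits_0(\mathcal F^c)+\delta/2 .
$$

Call the run of the sampler with prompt $y$ and oracle $\mu^\circ$ the *null run*. Given $y$, it is independent of the parameters of $\Gamma^{(1)}$. In particular, it outputs $s^*$ with probability $S^{-Gn_0}=o(1)$.

For a query list $\mathbf z$ and a signed measure $\varphi$, let $\Psi_{\mathbf z}(\varphi)\in\mathbb R^D$ be the vector of answers, padded with zeros. The map $\Psi_{\mathbf z}$ is linear.

**Step 1: Only active terms are visible.** Call block $g$ of $\Gamma^{(1)}$ *exposed* at $z$ if $\hat\Pi_g^2$ is nonzero at the restriction of $z$ to that block. Condition on $y$, the vectors $\theta$, and the null run. By Lemma A.1, independence of the blocks, and (9), the probability that some queried state exposes at least $m$ blocks is at most
$$
N2^GS^{-m/2}\le(2/B)^k=o(1).
$$
Otherwise, each queried state and each of its neighbors exposes at most $m$ blocks. At all these states, every inactive $\Gamma_\sigma$ has a factor with zero transform. Thus the list $\mathbf z$ of the null run satisfies
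$$
\Psi_{\mathbf z}(\Gamma^{(1)})=\sum_{\sigma\text{ active}}\frac{3^G}{a_\sigma}\,\Psi_{\mathbf z}\big(\varphi^{(1)}_\sigma\big),\tag{15}
$$
where $\varphi_\sigma^{(1)}$ is the measure $\varphi_\sigma$ formed from $\Gamma^{(1)}$.

**Step 2: Each active term is reproduced by the noise terms.** Let $\eta_\sigma=2^{-7k}/a_\sigma$, so that $\eta_\sigma J_\sigma=2^kD$. Define
$$
\mathcal E_{\sigma,\mathbf z}=\Big\{\varphi:\ \Psi_{\mathbf z}(\varphi)=\sum_{j\le J_\sigma}c_j\Psi_{\mathbf z}(\varphi_{\sigma,j})\text{ for some }\|c\|_2\le1\Big\}.
$$
Apply Lemma A.2 to each active $\sigma$ and each possible list $\mathbf z$. Since $\ln J_\sigma=O(k\log k)$, a union bound shows that
$$
\nu_\sigma(\mathcal E_{\sigma,\mathbf z}^c)\le\eta_\sigma\quad\text{for all active }\sigma\text{ and all }\mathbf z,\tag{16}
$$
except with probability at most $3^G\exp\big(D(O(k\log k)-2^k)\big)=o(1)$. Because (16) covers all lists, it covers the adaptively chosen list of the null run.

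Now condition on $y$, the randomness in $\mu^\circ$, and the sampler's coins, and assume (16). The measure $\varphi_\sigma^{(1)}$ involves $\theta$ and the bijections only in blocks with $\sigma_g\ne0$. For active $\sigma$, its conditional law therefore has density at most $a_\sigma B^{Bm}\le32^ka_\sigma$ with respect to $\nu_\sigma$. It follows that $\varphi_\sigma^{(1)}\in\mathcal E_{\sigma,\mathbf z}$ for all active $\sigma$, except with probability at most
$$
\sum_\sigma32^ka_\sigma\eta_\sigma\le3^G4^{-k}=o(1).
$$

**Step 3: The required shift is short.** Suppose that (15) and all these memberships hold, and let $c_{\sigma,j}$ be the corresponding coefficients. In (13), shift each $\zeta_{\sigma,j}$ by
$$
\frac{3^G}{Ma_\sigma}\cdot2^k3^GJ_\sigma\cdot c_{\sigma,j}=\frac{9^G2^{13k}N}{M}\,c_{\sigma,j}.
$$
By (15), this changes the answers on $\mathbf z$ by exactly $\Psi_{\mathbf z}(\Gamma^{(1)})/M$. The Euclidean norm of the whole shift is at most
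$$
\frac{27^G2^{13k}N}{M}\le\frac{2^{14k}(B/2^{21})^k}{(B/64)^k}=2^{-k}.
$$

Condition on everything except $\zeta$. Apply Lemma A.3 with $\delta=2^{-k}$, taking $u_z$ to be the contribution of $\Gamma^{(1)}/M$ to the answer at $z$. Then average over the conditioning. We have just shown that the averaged probability of $\mathcal F^c$ in the null run is $o(1)$. Therefore
$$
\Pr\big(\text{the sampler with oracle }\mu\text{ and prompt }y\text{ outputs }s^*\big)=o(1).\tag{17}
$$

### E. Completing the Proof

On $\mathcal P$, let $\mathcal Y$ be the set of prompts on which the sampler has error at least $1/2$ for $q$. Outside $\mathcal P$, let $\mathcal Y$ be empty.

By (17) and Markov's inequality, with probability $1-o(1)$ the sampler's output law gives $s^*$ mass at most $1/4$. Together with (14), this yields $\Pr(y\in\mathcal Y)\ge1/2$.

Let $U^{(l)}$ be the uniform law on the box of $\Gamma^{(l)}$. On $\mathcal P$, the prompt marginal of $q$ is at least $\frac{W^{-G}}{4M}\sum_lU^{(l)}$. The planted components enter (13) symmetrically, so
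$$
\mathbb E\big[\mathbf 1_{\mathcal P}\,q(\mathcal Y)\big]\ge\frac{W^{-G}}4\Pr(y\in\mathcal Y)\ge\frac{4^{-k}}8 .
$$
Some realization in $\mathcal P$ attains this bound. ∎

## Appendix V. Proofs of Supporting Lemmas

### A. Proof of Lemma II.1

As a function of $\rho$, $f(\rho)=q_t(z)$ is a polynomial of degree at most $d$ with $f(0)=S^{-d}$. The forward equation gives
$$
-\rho\,\frac{f'(\rho)}{f(\rho)}=\frac1S\sum_{z'\text{ neighbor of }z}\Big(\frac{q_t(z')}{q_t(z)}-1\Big).
$$
Evaluate the score at $z$ at $2d$ distinct times. This gives $a_i=f'(\rho_i)/f(\rho_i)$ for $i\le2d$.

Consider the linear system $\tilde f(0)=S^{-d}$, $\tilde f'(\rho_i)=a_i\tilde f(\rho_i)$ for a polynomial $\tilde f$ of degree at most $d$. For any solution, $\tilde f'f-\tilde ff'$ has degree less than $2d$ and has $2d$ roots, so it vanishes. Hence $\tilde f/f$ is constant, and $\tilde f=f$.

Solving the system thus determines $f$. For each neighbor $z'$, the same evaluations then give $q_t(z')$ at $2d\ge d+1$ times, and interpolation determines it at all times. ∎

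### B. Proof of Lemma A.2

For $I\subseteq[J]$, let $\mathcal E_I=\{\sum_{i\in I}c_ix_i:\|c\|_2\le1\}\subseteq\mathcal E$. Following the determinant argument of [10], we first find a set $I$ of size $2D$ such that $\mathcal E_I$ contains all $J$ samples.

Work in the span of the samples. If this span is zero, any $I$ will do. Otherwise choose $I$ to maximize the determinant of $A=\sum_{i\in I}x_ix_i^\top$. The maximum is positive.

For $j\notin I$, put $A'=A+x_jx_j^\top$ and $\lambda_i=x_i^\top A'^{-1}x_i$ for $i\in I\cup\{j\}$. These $2D+1$ numbers sum to at most $D$. Since $\det(A'-x_ix_i^\top)=(1-\lambda_i)\det A'$, maximality implies that $\lambda_j$ is the smallest of them. Thus $\lambda_j\le1/2$, and
$$
x_j^\top A^{-1}x_j=\frac{\lambda_j}{1-\lambda_j}\le1 .
$$
The coefficients $c_i=x_i^\top A^{-1}x_j$ now show that $x_j\in\mathcal E_I$.

If $\nu(\mathcal E^c)>\eta$, there is therefore a set $I$ of size $2D$ such that $\nu(\mathcal E_I^c)>\eta$ and all the other samples lie in $\mathcal E_I$. For a fixed $I$, this has probability at most $(1-\eta)^{J-2D}$. A union bound over $I$ completes the proof. ∎

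### C. Proof of Lemma A.3

In both experiments, halt the algorithm just before a query that would leave the system $A_{z_j}c=u_{z_j}$ without a solution of norm at most $\delta$.

Before halting, let $V_i$ be the sum of the row spaces of $A_{z_1},\dots,A_{z_i}$. Let $c_i\in V_i$ be the minimum-norm solution of the first $i$ equations, with $V_0=\{0\}$ and $c_0=0$. The projection of $c_i$ onto $V_{i-1}$ solves the first $i-1$ equations, so it equals $c_{i-1}$. Hence the increments $c_i-c_{i-1}$ are orthogonal, and their squared norms sum to at most $\delta^2$.

Under $\Pr_0$, the first $i$ answers are a one-to-one function of $\mathrm{proj}_{V_i}\zeta$. Under $\Pr_1$, they are the same function of $\mathrm{proj}_{V_i}\zeta+c_i$. Given the earlier answers, the new component in $V_i\cap V_{i-1}^\perp$ is Gaussian with identity covariance. Its mean is $0$ in the first experiment and $c_i-c_{i-1}$ in the second.

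By the chain rule, the KL divergence between the halted transcripts is at most $\delta^2/2$ nats. By Pinsker's inequality, their total variation distance is at most $\delta/2$. The event $E\cup\mathcal F^c$ is determined by the halted transcript, so
$$
\Pr\nolimits_1(E)\le\Pr\nolimits_1(E\cup\mathcal F^c)\le\Pr\nolimits_0(E)+\Pr\nolimits_0(\mathcal F^c)+\delta/2.\qquad∎
$$
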